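# A Short Proof of a Corrected Lower Bound for the Three-Receiver Multicast Channel with Interactive Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends one message over a memoryless channel to three receivers that may help each other. Exposito, Yang and Gresset stated a thirteen-term lower bound $R_{\rm 3FC}$ on the capacity $C$ of this network. We show that the bound is false as stated: for every integer $L\ge3$, some finite-alphabet channel has $R_{\rm 3FC}\ge L$ and $C\le L/2+1$. We give a short, self-contained proof of a corrected bound, valid for finite alphabets and for continuous alphabets with finite mutual informations. One term is reduced by an explicit penalty, six are kept or improved, and six are dropped. One decoding rule and one union bound serve all three receivers. It follows that $C\ge R_{\rm 3FC}/2$ for finite alphabets, where the factor $1/2$ is best possible, and that the stated single-antenna Gaussian rate is achievable up to one bit. Whether that Gaussian rate is achievable exactly is left open.

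## I. Introduction

When several users request the same content, the worst link determines the rate unless the users relay for one another. A user that has not yet decoded can describe its observation by compress-forward (CF). Once it has decoded, it can transmit coherently with the source by decode-forward (DF). Exposito, Yang and Gresset [1] combined the two in their three-receiver fully interactive cooperation scheme (3FC). Their main theorem [1, Prop. 1] asserts that $C\ge R_{\rm 3FC}$ for every stationary memoryless channel. All references to [1] are to its arXiv text.

CF and DF originate in [2]. They were extended to networks by multi-level DF [3] and noisy network coding (NNC) [4], and mixtures were studied in [5]–[8]. Two of these works are closest to ours. Wu and Xie [6] let successive DF relays decode on geometrically growing time scales, using nested blocks and backward decoding, with each relay assigned to either CF or DF. Behboodi and Piantanida [7] let a relay do both. Their bound already charges the destination for the compression performed by a decoding relay, and they allow descriptions to be treated as interference. Our correction takes these same two forms.

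Our aim is a simpler proof of [1, Prop. 1]. **This cannot be done at the stated strength, because the proposition is false.** We give a counterexample, correct the one faulty term, and prove the corrected statement. We also show that exactly one half of the stated rate can be guaranteed over all finite-alphabet channels.

The argument in [1] uses three different decoders and twenty-two displays of error events. It then calls on several typicality lemmas and a Fourier–Motzkin elimination, whose details are omitted. Our proof has one decoding rule and two error events: the true path fails a test, or a false path passes it. It needs no binning, backward decoding, typicality lemma or rate elimination, and it invokes no network coding theorem. Its probabilistic tools are the law of large numbers, Markov's inequality and the union bound.

The ingredients are known. Unbinned compression and the factorized sum over compression indices come from [4], and the growing delays adapt [6]. Tree codes [9] and threshold decoding [10] are classical. Compression by rejection sampling is standard in channel simulation [11], [12], and a comparison with an ideal error-free network is used in, e.g., [13]. The converse for our example is in the spirit of dependence balance [14]. The Gaussian estimate uses noise-level quantization as in [15]. We contribute the counterexample, the correction, and the assembly of these ideas into one short argument.

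Sec. II gives the model and recalls the claim of [1]. Sec. III states the corrected bound and its special cases. Sec. IV presents the counterexample, and Sec. V concludes. The coding and converse proofs are in the appendices.

Logarithms are binary, $\mathscr C(x)=\log(1+x)$, and $[1:a]=\{1,\dots,\lfloor a\rfloor\}$. Bold letters denote sequences of length $n$, and $X_S=(X_k)_{k\in S}$.

## II. System Model

The channel $p(y_1,y_2,y_3|x,x_1,x_2,x_3)$ is stationary and memoryless. The transmitter's input sequence is a function of a uniform message $M$. At time $i$, receiver $k$ sends a function $X_{ki}$ of its past outputs $Y_k^{i-1}$. The capacity $C$ is the supremum of the rates at which all three receivers recover $M$ with vanishing error probability. In the single-antenna Gaussian case,

$$Y_k=h_kX+\sum_{l\ne k}h_{lk}X_l+Z_k,$$

the noises are independent $\mathcal{CN}(0,1)$ variables, and every node has average power at most $P$.

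Label the receivers in the order in which they decode. As in [1], we consider joint distributions

$$p(u)p(x_1|u)p(x|x_1)p(x_2|u)p(x_3)\,p(y_1,y_2,y_3|x,x_1,x_2,x_3)\prod_{k=2}^3p(\tilde y_k|x_k,y_k).\tag{1}$$

Put $I_k=I(Y_k;\tilde Y_k|X_k)$. We call (1) *admissible* if $I_2$, $I_3$ and $I(X,X_1,X_2,X_3;Y_1,Y_2,Y_3)$ are finite and any power constraints hold in expectation. For finite alphabets this is automatic. For continuous (Euclidean) alphabets, ratios of conditional distributions are Radon–Nikodym derivatives. In both cases, a ratio is set to zero on the null set of conditioning values where it is undefined.

To recall the claim of [1], let $V=(U,X_1,X_2,X_3)$ and, for a tuple $\Theta$, write

$$s(\Theta)=I(X;\Theta|V),\qquad \mathscr R_k(\Theta)=I(Y_k;\tilde Y_k|X,V,\Theta).$$

Define

$$
\begin{aligned}
A_1&=I(X_2,X_3;Y_1|U,X_1), & B_1&=s(Y_1,\tilde Y_3)-\mathscr R_2(Y_1,\tilde Y_3),\\
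A_2&=I(X_1;Y_2|U,X_2), & B_2&=s(Y_1,\tilde Y_2)-\mathscr R_3(Y_1,\tilde Y_2),\\
A_3&=I(X_2;Y_1|U,X_1,X_3), & B_3&=s(Y_2)+A_2-\mathscr R_3(Y_2),\\
A_4&=I(X_3;Y_1|U,X_1,X_2), & B_4&=s(Y_1)-\mathscr R_2(Y_1)-\mathscr R_3(Y_1,\tilde Y_2),\\
A_5&=I(X_3;Y_2|U,X_1,X_2).
\end{aligned}
$$

After the chain rule is applied to their MISO terms, the thirteen expressions of [1, Prop. 1] read, in their original order,

$$
\begin{aligned}
T_1&=I(X,X_1,X_2;Y_3|X_3), & T_2&=\tfrac12(B_1+B_2+A_1), & T_3&=\tfrac12(B_1+B_3+A_1),\\
T_4&=B_1+A_3, & T_5&=B_2+A_4, & T_6&=B_3+A_4,\\
T_7&=B_2+A_5, & T_8&=B_3+A_5, & T_9&=B_4+A_3+A_4,\\
T_{10}&=B_4+A_1, & T_{11}&=B_4+A_3+A_5, & T_{12}&=s(Y_1,\tilde Y_2,\tilde Y_3),\\
T_{13}&=s(Y_2,\tilde Y_3)+A_2.
\end{aligned}
$$

The rate $R_{\rm 3FC}$ is the maximum of $\min_iT_i$ over the six labelings and over distributions (1) with $|\tilde{\mathcal Y}_k|\le|\mathcal X_k||\mathcal Y_k|+1$. Like [1], we suppress time sharing. To include it, condition the construction of Appx. A on a public i.i.d. sequence.

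## III. Proposed Scheme

### A. Presentation of the scheme and its rate

A new message enters in every block. The layers $X$, $X_1$ and $U$ carry the *entire message history*, delayed by $0$, $d$ and $d^2$ blocks respectively. Receivers 2 and 3 also forward their latest compression index, without binning.

Receiver $r$ decodes with delay $d^r$. A wrong guess for a message makes certain layers $W_r$ wrong in every block of its decoding window. Throughout that window it knows other layers $K_r$, and it uses the descriptions sent by a set $\mathcal H_r$ of helpers.

| $r$ | $W_r$ | $K_r$ | $\mathcal H_r$ | cuts $S$ |
|---|---|---|---|---|
| 1 | $X$ | $(U,X_1)$ | $\{2,3\}$ | all $S\subseteq\mathcal H_1$ |
| 2 | $(X_1,X)$ | $(U,X_2)$ | $\{3\}$ | all $S\subseteq\mathcal H_2$ |
| 3 | $(U,X_1,X)$ | $X_3$ | $\emptyset$ or $\{2\}$ | only $S=\mathcal H_3$ |

A cut lists the helpers whose codewords are guessed wrongly. Receiver 3 has only one cut because a wrong $U$ forces a wrong $X_2$. With $\bar S=\mathcal H_r\setminus S$, let

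$$\Gamma_r(S)=I(W_r,X_S;Y_r,\tilde Y_{\bar S}|K_r,X_{\bar S})-I(Y_S;\tilde Y_S|W_r,K_r,X_{\mathcal H_r},Y_r,\tilde Y_{\bar S}).\tag{2}$$

**Proposition 1 (Seven-cut lower bound).** *For every admissible distribution (1) and either choice of $\mathcal H_3$,*

$$C\ge\Gamma\triangleq\min_{r,S}\Gamma_r(S),$$

*where the minimum runs over the seven cuts in the table. If receiver 3 need not decode, its cut may be omitted.*

*Proof:* See Appx. A.

### B. Special cases

**Corollary 1 (Corrected 3FC bound).** *For every admissible distribution (1),*

$$C\ge\min\{T_1-\delta,\ T_4,\ T_5,\ T_8,\ T_{10},\ T_{12},\ T_{13}\},\tag{3}$$

*where*

$$\delta=\min\{I(X_2;Y_3|U,X,X_1,X_3),\ \mathscr R_2(Y_3)\}.$$

*Proof:* See Appx. B.

The value $\min_iT_i$ claimed in [1] is therefore achievable whenever $\delta\le T_1-\min_iT_i$. For a given labeling, $\delta=0$ if the law of $Y_3$ given the inputs does not depend on $x_2$, or if $Y_2$ is a function of the inputs and $Y_3$. In particular, $C\ge R_{\rm 3FC}$ does hold for deterministic finite-alphabet channels.

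**Corollary 2 (Half of the stated rate).** *For every admissible distribution (1), $C\ge\frac12\min_iT_i$. Hence $C\ge\frac12R_{\rm 3FC}$ for every finite-alphabet channel.*

*Proof:* See Appx. C.

**Corollary 3 (Gaussian channel).** *Let $R^{\rm Gauss}_{\rm 3FC}$ be the rate stated in [1, Cor. 2], which evaluates $\min_iT_i$ with Gaussian inputs and Gaussian compression noise. For the single-antenna Gaussian channel, $C\ge R^{\rm Gauss}_{\rm 3FC}-1$.*

*Proof:* See Appx. D.

## IV. Evaluation on a Discrete Channel

We now show that a correction is necessary, whatever coding scheme is used. Let $X=(X',X'')$, where $X'$, $X''$, $X_1$ and $X_2$ take values in $\{0,1\}^L$, and let $X_3$ have a one-letter alphabet. The noise $Z$ is uniform on $\{0,1\}^L$ and is drawn afresh at each use. The outputs are

$$Y_1=(Y',X_2),\qquad Y_2=(Z,Y''),\qquad Y_3=X_2,\tag{4}$$

where, with $\mathsf e$ an erasure symbol,

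$$Y'=X'\oplus Z,\qquad Y''=\begin{cases}X''&\text{if }X''=X_1,\\ \mathsf e&\text{otherwise.}\end{cases}$$

Receiver 1 sees $X'$ under a one-time pad held by receiver 2. Its link to receiver 2 opens only when it sends the same symbol as the transmitter, so the link suits decoded data but not the padded observation. Intuitively, receiver 2 must then use $X_2$ twice: once to give the pad to receiver 1, and once to give the message to receiver 3.

**Proposition 2 (Counterexample).** *For every integer $L\ge1$, the channel (4) satisfies*

$$R_{\rm 3FC}\ge L\qquad\text{and}\qquad \frac L2\le C\le\frac L2+1.$$

*Thus [1, Prop. 1] fails for $L\ge3$, and the constant $\frac12$ in Corollary 2 cannot be increased.*

*Proof:* Take $U$ and $\tilde Y_3$ constant, take $X',X_1,X_2$ independent and uniform, and set $X''=X_1$ and $\tilde Y_2=Z$. This distribution has the form (1) and meets the cardinality bounds.

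Since $Z$ is a function of $(X,Y_1)$ and $\tilde Y_3$ is constant, every $\mathscr R$ term in $B_1,\dots,B_4$ vanishes. Since $Y_2=(Z,X_1)$, and $Y'$ and $Z$ are each independent of $X'$ but together determine it,

$$s(Y_1)=s(Y_2)=0,\qquad s(Y_1,\tilde Y_2)=L.$$

It follows that

$$A_1=A_2=A_3=B_2=B_3=L,\qquad A_4=A_5=B_1=B_4=0.$$

Also $T_1=H(X_2)=L$. Substitution gives $T_i=L$ for all thirteen terms. Corollary 2 yields $C\ge L/2$, and Appx. E proves $C\le L/2+1$. ∎

The example also refutes the partially interactive bound [1, Cor. 1], whose four terms here equal $T_1,T_8,T_{12}$ and $T_{10}$.

The faulty step in [1, Appx. A] concerns the event $\mathcal E_{(3)2}(j)$ at receiver 3. That event is a union over wrong messages and over all $2^{nR_2}$ bin indices of receiver 2. The index is dismissed there because receiver 3 does not need its value. Yet each value gives a wrong message another chance to appear typical, so the packing argument yields $R+R_2<T_1$ rather than $R<T_1$.

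## V. Summary and Discussion

The 3FC bound is false in general, and reducing its first term repairs it. The corrected bound has a short proof because indexing codewords by the whole message history gives all three receivers the same decoding problem.

The price is delay: receiver 3 waits $d^3$ blocks, and $d$ grows as the rate approaches $\Gamma$. We make no claim about the three-block latency sought in [1]. We also do not claim that (3) dominates, for every distribution, the binned scheme of [1] with the constraint $R+R_2<T_1$ restored. Finally, our counterexample is not Gaussian. We have neither proved nor refuted the exact inequality $C\ge R_{\rm 3FC}^{\rm Gauss}$, but Corollary 3 limits any failure to one bit.

## Appendix A. Description and Analysis of the Scheme

Let $0<R<\Gamma$. Choose $\epsilon>0$ and an integer $d\ge2$ such that

$$R+\frac{I_2+I_3+4\epsilon}{d}<\Big(1-\frac1d\Big)(\Gamma-5\epsilon).\tag{5}$$

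Put $D_0=0$ and $D_r=d^r$ for $r=1,2,3$. For $k=2,3$, put $\tau_k=2^{n(I_k+\epsilon)}$ and $N_k=\lceil2^{n(I_k+2\epsilon)}\rceil$.

We send $b$ messages $m_1,\dots,m_b\in[1:2^{nR}]$ in $b+D_3$ blocks of length $n$. Set $m_j=1$ for $j>b$. Write $m^t=(m_1,\dots,m_t)$, which is empty for $t\le0$.

*Codebook generation.* Each block $t$ has its own independent codebook. For every message history and every index $l$, draw the following words letter by letter, independently given their parents.

| word | distribution | parent |
|---|---|---|
| $\mathbf u(m^{t-D_2})$ | $p(u)$ | none |
| $\mathbf x_1(m^{t-D_1})$ | $p(x_1\mid u)$ | $\mathbf u(m^{t-D_2})$ |
| $\mathbf x(m^t)$ | $p(x\mid x_1)$ | $\mathbf x_1(m^{t-D_1})$ |
| $\mathbf x_2(m^{t-D_2},l)$, $l\in[1:N_2]$ | $p(x_2\mid u)$ | $\mathbf u(m^{t-D_2})$ |
| $\mathbf x_3(l)$, $l\in[1:N_3]$ | $p(x_3)$ | none |

Under each word $\mathbf x_k$, $k=2,3$, draw a list of $N_k$ words $\tilde{\mathbf y}_k$ from $p(\tilde y_k|x_k)$. We call the argument of a word its *address*.

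*Encoding.* In block $t$ the four nodes send

$$\mathbf x(m^t),\quad \mathbf x_1(m^{t-D_1}),\quad \mathbf x_2(m^{t-D_2},l_{2,t-1}),\quad \mathbf x_3(l_{3,t-1}),$$

where $l_{k,0}=1$ and the receivers use their own message estimates. Receiver $k\in\{2,3\}$ then scans the list under the word it has just sent. Using independent coins, it accepts each entry with probability $\min\{1,\lambda_k/\tau_k\}$, where

$$\lambda_k=\prod_{i=1}^n\frac{p(\tilde y_{ki}|x_{ki},y_{ki})}{p(\tilde y_{ki}|x_{ki})}.$$

The index $l_{k,t}$ is the position of the first accepted entry, or $1$ if there is none.

*The test.* For a cut $S$ of receiver $r$, split the variables it examines into

$$F=(W_r,X_S,\tilde Y_S),\qquad G=(K_r,Y_r,X_{\bar S},\tilde Y_{\bar S}).$$

Let $q(\cdot|G)$ be the law obtained by drawing the components of $F$ afresh from their parents, as in the codebook. By (1),

$$q(F|G)=p(W_r,X_S|K_r,X_{\bar S})\prod_{k\in S}p(\tilde Y_k|X_k).$$

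Since $p(\tilde Y_S|Y_S,W_r,X_S,G)=\prod_{k\in S}p(\tilde Y_k|X_k,Y_k)$, we have

$$\frac{p(F|G)}{q(F|G)}=\frac{p(W_r,X_S|G)}{p(W_r,X_S|K_r,X_{\bar S})}\cdot\frac{p(\tilde Y_S|W_r,X_S,G)}{p(\tilde Y_S|Y_S,W_r,X_S,G)}\cdot\prod_{k\in S}\frac{p(\tilde Y_k|X_k,Y_k)}{p(\tilde Y_k|X_k)}.$$

Taking expected logarithms, which are finite by admissibility, gives

$$J_r(S)\triangleq\mathbb E\log\frac{p(F|G)}{q(F|G)}=\Gamma_r(S)+\sum_{k\in S}I_k.\tag{6}$$

A tuple of words for $(W_r,K_r,Y_r,X_{\mathcal H_r},\tilde Y_{\mathcal H_r})$ *passes* if, for every cut $S$ of receiver $r$,

$$\prod_{i=1}^n\frac{p(f_i|g_i)}{q(f_i|g_i)}\ge2^{n(J_r(S)-\epsilon)}.\tag{7}$$

*Decoding at receiver $r$.* The receiver decides $m_j$ at the end of block $j+D_r-1$, in time for its own encoding. It uses the window of blocks

$$j+D_{r-1}\le t<j+D_r.\tag{8}$$

A *path* consists of messages $m'_j,\dots,m'_{j+D_r-1}$, appended to the earlier decisions, and indices $l'_{k,t}$ for $k\in\mathcal H_r$ and $j+D_{r-1}-1\le t<j+D_r$.

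In each block $t$ of the window, the path selects words for $W_r$. For each helper $k$, it selects a word $\mathbf x_k$ using $l'_{k,t-1}$, and entry $l'_{k,t}$ of the list under that word. The receiver already has the words for $K_r$ and $Y_r$. It outputs $m_j'$ from any path that passes in every block of the window, or $1$ if there is no such path.

*Analysis of the probability of error.* Consider the ideal run in which all encoders and decoders use the true messages in place of earlier decisions. The real run agrees with it up to the first wrong decision. It therefore suffices to show, for each of the $3b$ decisions in the ideal run, that the following two events have vanishing probability.

*1) The true path fails.* The addresses used in block $t$ depend only on the messages and on earlier blocks, so they are independent of codebook $t$. Hence the true words for $(X,V)$ and the outputs in that block are i.i.d. according to (1).

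Condition on these words and outputs. The two scans are then independent. Each trial at receiver $k$ succeeds with probability at most $1/\tau_k$, because $\lambda_k$ has mean $1$ under the law of a list entry. Relative to that law, the selected word therefore has density at least

$$\min\Big\{1,\frac{\lambda_k}{\tau_k}\Big\}\sum_{a=0}^{N_k-1}\Big(1-\frac1{\tau_k}\Big)^a\ \ge\ \big(1-e^{-N_k/\tau_k}\big)\,\lambda_k\,\mathbf 1\{\lambda_k\le\tau_k\}.$$

Now $\lambda_k$ is the density of the test channel $p(\tilde y_k|x_k,y_k)$, and $N_k/\tau_k\to\infty$. So the law of the true tuple, including both selected words, is at least $1-o(1)$ times the i.i.d. law (1) restricted to $\{\lambda_2\le\tau_2,\ \lambda_3\le\tau_3\}$.

Under the i.i.d. law, these two inequalities and all the inequalities (7) hold with probability tending to $1$, by the law of large numbers. The window has a fixed number of blocks, so the true path passes in all of them with probability tending to $1$.

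*2) A path with $m_j'\ne m_j$ passes.* Condition on the messages, the coins, the outputs, the words at the true addresses, and the lists under the transmitted words $\mathbf x_2$ and $\mathbf x_3$. The ideal transmissions have read no other word. The unread words thus keep their generating law, independently across blocks.

Fix such a path and a block $t$ in (8). Define

$$S_t=\{k\in\mathcal H_r:\ l'_{k,t-1}\ne l_{k,t-1}\}\quad(r=1,2),\qquad S_t=\mathcal H_3\quad(r=3).$$

Split the selected tuple into $(\mathbf f,\mathbf g)$ according to $S_t$.

- Since $t-D_{r-1}\ge j$, the address of each word for $W_r$ contains $m_j'$. For $k\in S_t$, the address of $\mathbf x_k$ contains a wrong index if $r\le2$, and contains $m'_j$ if $r=3$. These words and the lists under them are unread. Thus all of $\mathbf f$ is unread.
- Since $t-D_r<j$, each parent of a word in $\mathbf f$ is either in $\mathbf f$ or a true word for $K_r$. For $k\in\bar S_t$, the word $\mathbf x_k$ is the transmitted one, and $\tilde{\mathbf y}_k$ lies in its list. Thus $\mathbf g$ is fixed by the conditioning.

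Consequently $\mathbf f$ has law $\prod_iq(\cdot|g_i)$. By Markov's inequality applied to (7), the path passes in block $t$ with probability at most $2^{-n(J_r(S_t)-\epsilon)}$. These bounds multiply over the window.

The bound for block $t$ depends only on $(l'_{k,t-1})_{k\in\mathcal H_r}$, and at most $\prod_{k\in S}N_k$ values of this tuple give $S_t=S$. By (6), its sum over that tuple is at most

$$\sum_S2^{-n(J_r(S)-\epsilon)}\prod_{k\in S}N_k\ \le\ \sum_S2^{|S|}\,2^{-n(\Gamma_r(S)-5\epsilon)}\ \le\ 9\cdot2^{-n(\Gamma-5\epsilon)}.$$

There are at most $2^{nRD_r}$ choices of messages and at most $N_2N_3$ choices of the final indices. The probability of the second event is therefore at most

$$2^{nRD_r}\,N_2N_3\,\Big(9\cdot2^{-n(\Gamma-5\epsilon)}\Big)^{D_r-D_{r-1}}.$$

This tends to zero by (5), since $D_r\ge d$ and $D_r-D_{r-1}\ge(1-1/d)D_r$.

*Conclusion.* No decoder uses the last block. Under power constraints, leave that block silent, and let any node fall silent rather than exceed its budget $(b+D_3)nP$. By the law of large numbers, a node reaches its budget with vanishing probability.

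Fixing a good realization of the codebooks and coins gives deterministic codes with vanishing error and limiting rate $bR/(b+D_3)$. Let $b\to\infty$ and then $R\uparrow\Gamma$. Finally, the decisions of receiver 3 affect no transmission, so its cut is unnecessary if it need not decode. ∎

## Appendix B. Special Case: The Corrected 3FC Bound

Applying the chain rule to (2) gives

$$
\begin{aligned}
\Gamma_1(\emptyset)&=T_{12},\\
\Gamma_1(\{2\})&=B_1+I(X_2;Y_1,\tilde Y_3|U,X_1,X_3)\ge T_4,\\
\Gamma_1(\{3\})&=B_2+I(X_3;Y_1,\tilde Y_2|U,X_1,X_2)\ge T_5,\\
\Gamma_1(\{2,3\})&=B_4+A_1=T_{10},\\
\Gamma_2(\emptyset)&=s(Y_2,\tilde Y_3)+I(X_1;Y_2,\tilde Y_3,X_3|U,X_2)\ge T_{13},\\
\Gamma_2(\{3\})&=B_3+A_5=T_8.
\end{aligned}
$$

The fourth line uses

$$I(Y_2,Y_3;\tilde Y_2,\tilde Y_3|X,V,Y_1)=\mathscr R_2(Y_1)+\mathscr R_3(Y_1,\tilde Y_2),$$

which holds because $\tilde Y_k$ depends on the other variables only through $(X_k,Y_k)$. The fifth line uses the independence of $X_3$ from $(U,X_1,X_2)$.

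Since $T_1=I(U,X,X_1,X_2;Y_3|X_3)$, the two choices of $\mathcal H_3$ give

$$\Gamma_3(\emptyset)=T_1-I(X_2;Y_3|U,X,X_1,X_3),\qquad \Gamma_3(\{2\})=T_1-\mathscr R_2(Y_3).$$

Taking the better choice in Proposition 1 proves (3). ∎

## Appendix C. Special Case: Half of the Stated Rate

Let $0<R<\min_iT_i$. By Appx. B and the last assertion of Proposition 1, a first phase of $n$ channel uses delivers $nR$ bits to receivers 1 and 2 with vanishing error.

In a second phase of $n$ uses, these two receivers and the transmitter act as one encoder, while receiver 3 sends an i.i.d. sequence drawn from $p(x_3)$. This is a point-to-point channel from $(X,X_1,X_2)$ to $(Y_3,X_3)$ with mutual information $T_1>R$. An i.i.d. random code of rate below the mutual information has vanishing error [10], so receiver 3 also obtains the message. Randomness and power are handled as in Appx. A. The overall rate is $R/2$. ∎

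## Appendix D. Special Case: The Gaussian Channel

In [1, Cor. 2], the inputs are jointly Gaussian with powers at most $P$, and $\tilde Y_k=Y_k+\tilde Z_k$ with independent $\tilde Z_k\sim\mathcal{CN}(0,\Delta_k)$. We may assume $\Delta_k>0$, since otherwise the stated minimum is $-\infty$. Such a distribution is admissible.

Every term $\mathscr R_k(\cdot)$ occurring in (3) equals $\mathscr C(1/\Delta_k)$. With $\gamma_k=|h_k|^2\operatorname{Var}(X|V)$, the only other quantities that depend on $\Delta_2$ are

$$s(Y_1,\tilde Y_2)=\mathscr C\Big(\gamma_1+\frac{\gamma_2}{1+\Delta_2}\Big),\qquad T_{12}=\mathscr C\Big(\gamma_1+\frac{\gamma_2}{1+\Delta_2}+\frac{\gamma_3}{1+\Delta_3}\Big).$$

Replace $\Delta_2$ by $\max\{\Delta_2,1\}$. This at most doubles $1+\Delta_2$, so $T_5$ and $T_{12}$ fall by at most one bit. The terms $T_4$ and $T_{10}$ do not fall, and $T_1,T_8,T_{13}$ do not change. The penalty is now $\delta\le\mathscr C(1)=1$. Apply Corollary 1 and optimize over the original parameters and labelings. ∎

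## Appendix E. Upper Bound for the Discrete Channel

Consider any code of length $n$ for the channel (4). The message $M$ is independent of $\mathbf Z$. Because $\mathbf Z$ is uniform and $\mathbf X'$ is a function of $M$, the message is also independent of $\mathbf Y'=\mathbf X'\oplus\mathbf Z$. Define

$$\Pi_i=(X_{2i},Y_i''),\qquad \eta=\sum_{i=1}^nH(X_{2i}|\Pi^{i-1}).$$

Three facts follow from (4).

1. $X_{2i}$ is a function of $(\mathbf Z,\Pi^{i-1})$.
2. $X_{1i}$ is a function of $(\mathbf Y',\Pi^{i-1})$ and $Y_i''\in\{X_{1i},\mathsf e\}$. Hence $H(Y_i''|\mathbf Y',\Pi^{i-1})\le1$.
3. $X''_i$ is a function of $M$ and $Y_i''\in\{X_i'',\mathsf e\}$. Hence $H(Y_i''|M)\le1$.

The independence of $M$ and $\mathbf Y'$, the chain rule and fact 2 give

$$I(M;\mathbf Y_1)\le I(M;\boldsymbol\Pi|\mathbf Y')\le H(\boldsymbol\Pi|\mathbf Y')\le\eta+n.\tag{9}$$

Fact 1, the independence of $M$ and $\mathbf Z$, and fact 3 give

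$$\eta=\sum_{i=1}^nI(\mathbf Z;X_{2i}|\Pi^{i-1})\le I(\mathbf Z;\boldsymbol\Pi)\le I(\mathbf Z;\boldsymbol\Pi|M)\le H(\boldsymbol\Pi|M)\le H(\mathbf X_2|M)+n.\tag{10}$$

Since $\mathbf Y_3=\mathbf X_2$,

$$I(M;\mathbf Y_3)\le nL-H(\mathbf X_2|M).\tag{11}$$

Adding (9)–(11) yields

$$I(M;\mathbf Y_1)+I(M;\mathbf Y_3)\le n(L+2).$$

At an achievable rate $R$, Fano's inequality makes each term on the left at least $nR-o(n)$. Thus $R\le L/2+1$. ∎

## References

[1] V. Exposito, S. Yang, and N. Gresset, "An information-theoretic analysis of the Gaussian multicast channel with interactive user cooperation," 2017, arXiv:1702.05248.

[2] T. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 5, 1979.

[3] L.-L. Xie and P. R. Kumar, "An achievable rate for the multiple-level relay channel," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[4] S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, no. 5, 2011.

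[5] J. Hou and G. Kramer, "Short message noisy network coding with a decode-forward option," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, 2016.

[6] X. Wu and L.-L. Xie, "A unified relay framework with both D-F and C-F relay nodes," 2012, arXiv:1209.4889.

[7] A. Behboodi and P. Piantanida, "Mixed noisy network coding and cooperative unicasting in wireless networks," 2013, arXiv:1307.0991.

[8] S.-H. Lee and S.-Y. Chung, "Noisy network coding with partial DF," 2015, arXiv:1505.05435.

[9] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[10] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, vol. 1, no. 1, 1957.

[11] M. X. Cao, N. Ramakrishnan, M. Berta, and M. Tomamichel, "Channel simulation: Finite blocklengths and broadcast channels," 2022, arXiv:2212.11666.

[12] G. Flamich and L. Wells, "Some notes on the sample complexity of approximate channel simulation," 2024, arXiv:2405.04363.

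[13] Y. Liu and C. T. Li, "One-shot coding over general noisy networks," 2024, arXiv:2402.06021.

[14] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[15] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.
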